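# Deterrence by Depletion: Equilibria of the Congested Waters Fishing Game with Many States

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Perry's (2021a) model of a congested sea, states issue quotas and individual fishermen decide whether to encroach on foreign waters. This paper describes all Nash equilibria, pure or mixed, when parameters are uniformly bounded and each state owns a small share of the fisheries. Up to a vanishing error per fishery, no state earns more than the value of its cost advantage in foreign waters. If those values are negligible, the average outcome has a closed form. In the Gordon–Schaefer case, each stock lies at the lower of its legal optimum and the level where the cheapest encroacher breaks even. Where the owner is strictly cheaper than every encroacher, the depletion is carried out legally. For replicated seas the error is of order at most $n^{-1/2}$ in the number of states $n$. For identical states with weak patrols, an equilibrium with an asymptotically Poisson number of raiding states shows that this rate is sharp.

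## 1. Introduction

Where several nations border one sea, a legal boundary does little to keep a fishing boat in place. Perry (2021a) modeled this situation for the East China Sea. Each state chooses its quotas and its level of monitoring, controls, and surveillance (MCS). Its fishermen then go wherever rent is highest, allowing for the cost of evading patrols. No state can order an encroachment, but any state can provoke one by issuing too many quotas. In Perry's main three-state example every state overfishes, and the low-cost state profits at its neighbors' expense.

These findings rest on computed equilibria, and Perry identifies seas with more fisheries and players as perhaps the most pressing open direction. The underlying question is how much a legal title to a fishery is worth in congested waters, and who receives the remaining rent. The question is difficult because utilities are not concave and, as shown below, pure equilibria need not exist.

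This paper studies seas in which parameters lie in a fixed bounded range and no state owns more than a small share of the fisheries. States may differ in costs, patrols and militias, and may own any number of fisheries. There are four results.

1. Up to a small error per fishery, a state earns at most the value of the foreign fisheries in which it is cheaper than both the owner and all but a few rivals. For a single leading state whose rivals come in many copies, this determines its utility per fishery (Theorem 1).
2. If those values are negligible, every equilibrium has nearly the same outcome on average, and states receive only what they could guarantee themselves. This holds, for example, whenever no encroacher is cheaper than the owner (Theorem 2).
3. When a fixed sea is copied $r$ times, the error is $O(r^{-1/2})$. For Gordon–Schaefer fisheries whose owners are strictly cheaper than all encroachers, a pure equilibrium exists for large $r$ exactly when patrols alone protect the legal optimum (Theorem 3).
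4. For many identical states, each with one Gordon–Schaefer fishery and weak patrols, there is an equilibrium with occasional large raids. Their limiting probability is explicit, and they show that the rate is sharp (Theorem 4).

The second result changes how illegal fishing data should be read. Where owners have a strict cost advantage, illegal effort becomes a vanishing share of the total, while the loss of stock and rent can remain large. Owners keep foreigners out by depleting their own waters. A single state with a strong militia can set the level of depletion for the entire sea while capturing almost none of the rent.

Section 2 discusses related work. Section 3 defines the game and states the general theorems, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2. Literature Review

The closest work is Perry (2021a). It shows that the fishermen's subgame has an equilibrium with unique utilities, and that MCS is useless against fixed rival strategies when each state owns one fishery. For three states, it gives conditions under which the legal optimum is an equilibrium. Perry (2021b) treats a related South China Sea game numerically. Neither describes the mixed equilibria of a large sea. Barrett (2024) studies how maritime property rights arise, whereas here they are given but imperfectly enforced.

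That an owner may overuse a resource to keep others out is a known idea. See de Meza and Gould (1992) and Hotte (2005) on costly enforcement, and Mason and Polasky (1994) and Espínola-Arredondo and Muñoz-García (2013) on entry deterrence in a commons. The break-even threshold below is a limit price of this kind, similar in spirit to that of contestable markets (Baumol, Panzar, and Willig 1982). In those models entrants respond to the incumbents' choices. Here the states move simultaneously, every encroaching boat needs a quota from a strategic government, and only one government may have cheap boats. The contribution is to show when limit pricing nevertheless emerges in every equilibrium.

Three other precedents are relevant. Borenstein, Bushnell, and Stoft (2000) found that a link between two electricity markets can change output while carrying no trade, and can destroy pure equilibria. Novshek (1980) and Allen and Hellwig (1986) obtained competitive limits for large oligopolies, the latter in mixed strategies. De Sinopoli et al. (2023) study quantity competition with an exogenous Poisson number of firms. In Theorem 4 the Poisson law and its mean are derived from equilibrium.

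## 3. The Fishing Game with Many States

There are $n$ states and $N$ fisheries. Fishery $j$ belongs to state $o(j)$, and every state owns at least one. Let $\sigma$ be the largest share of the fisheries owned by a single state.

When effort $L$ is applied to fishery $j$, steady-state revenue per boat is $R_j(L)$, which is proportional to biomass. Perry uses the Gordon–Schaefer model, for which
$$R_j(L)=A_j-b_jL.$$

State $k$ has fishing cost $c_k$, patrol level $P_k$, and sensitivity to patrols $\beta_k$, which a militia lowers. The owner's cost in fishery $j$ and state $k$'s cost of encroaching there are
$$w_j=c_{o(j)},\qquad e_{jk}=c_k+\beta_kP_{o(j)}.$$

**Standing assumption.** A constant $B\ge1$ is fixed. All $c_k,\beta_k,P_k$ lie in $[0,B]$. Each $R_j$ is continuously differentiable on $[0,\infty)$, with $w_j<R_j(0)\le B$ and $1/B\le -dR_j/dL\le B$.

The states move simultaneously. State $k$ chooses a quota $F_t\ge0$ for each of its fisheries $t$, and an MCS level $m_k\ge0$ measured as a cost per illegal boat. MCS costs the state $\Psi_k(m_k)$, where $\Psi_k$ is continuous and nondecreasing with $\Psi_k(0)=0$. The boats licensed for $t$ form *fleet* $t$. Their cost in fishery $j$ is
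$$c_{jt}=\begin{cases}c_k,&j=t,\\ e_{jk}+m_k,&j\ne t.\end{cases}$$

### 3.1. The fishermen's subgame

Let $f_{jt}\ge0$ be fleet $t$'s effort in fishery $j$. Write $L_j=\sum_tf_{jt}$ for total effort, $I_j=L_j-f_{jj}$ for illegal effort, and $R_j=R_j(L_j)$. The fleet's rent per boat is
$$\pi_t=\max_j\,(R_j-c_{jt})^+.$$
In a subgame equilibrium, $f_{jt}>0$ only if $R_j-c_{jt}=\pi_t$. Also $\sum_jf_{jt}\le F_t$, with equality if $\pi_t>0$. Total efforts and rents are unique, and any measurable selection of the $f_{jt}$ may be used. State $k$ receives
$$U_k=\sum_{t:\,o(t)=k}F_t\pi_t-\Psi_k(m_k).$$

Below, *equilibrium* means a pure or mixed Nash equilibrium among the states, and $u_k=EU_k$. One always exists (Appendix A.1).

### 3.2. What encroachment can earn

Let $D_j(R)$ be the effort that lowers revenue in $j$ to $R$, with $D_j(R)=0$ if $R>R_j(0)$. Let $\tau^\ell_{jh}$ be the $\ell$th smallest of the costs $e_{jk}$, $k\ne h$, counted with multiplicity. Define
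$$Q_h^\ell(z)=\sum_{j:\ e_{jh}+z\,\le\,\min\{w_j,\ \tau^\ell_{jh}\}}D_j(e_{jh}+z),\qquad M_h^\ell=\sup_{z>0}\,zQ_h^\ell(z).$$
Thus $M_h^\ell$ is the most that state $h$ could earn at a uniform rent per boat, using only fisheries where that rent still undercuts the owner and its $\ell$th cheapest rival.

**Theorem 1. Encroachment earns only a cost advantage.**

In every equilibrium with $n\ge2$, $u_h\ge M_h^1$ for all $h$. For every $\varepsilon>0$ there are an integer $\ell$ and a number $\sigma_0>0$, depending only on $\varepsilon$ and $B$, such that whenever $\sigma\le\sigma_0$, every equilibrium satisfies
$$u_h\le M_h^\ell+\varepsilon N\quad\text{for all }h.$$

*Proof.* See Appendix A.2.

If each rival of $h$ belongs to a group of at least $\ell$ identical rivals, then $M_h^1=M_h^\ell$. The theorem then determines $u_h/N$ to within $\varepsilon$.

### 3.3. What a legal title is worth

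The cheapest encroacher in fishery $j$ breaks even at revenue
$$\bar R_j=\min_k e_{jk}.$$
If $R_j<\bar R_j$, no illegal boat is present and so $L_j\le F_j$. Hence, whatever the states do,
$$R_j\ge\min\{\bar R_j,\ R_j(F_j)\}.\tag{1}$$
Define
$$v_j=\max\{L\,(R_j(L)-w_j)^+:\ L\ge0,\ R_j(L)\le\bar R_j\},\qquad V_k=\sum_{j:\,o(j)=k}v_j,$$
and let $L_j^*$ be a maximizer. By (1), the quota $L_j^*$ guarantees its fleet a total rent of $v_j$. Therefore $u_k\ge V_k\ge0$ in every equilibrium.

In the Gordon–Schaefer case the *legal optimum*, which an undisturbed owner would choose, has revenue $(A_j+w_j)/2$. In this case
$$v_j=\frac{(A_j-R_j^*)(R_j^*-w_j)^+}{b_j},\qquad\text{where}\quad R_j^*=\min\Big\{\frac{A_j+w_j}{2},\ \bar R_j\Big\}.\tag{2}$$

**Theorem 2. The outcome in a large sea.**

Let $\varepsilon,\ell,\sigma_0$ be as in Theorem 1, and assume $\sigma\le\sigma_0$. In every equilibrium, each quantity below is at most
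$$CN\Big(\varepsilon+\max_hM_h^\ell/N\Big)^{1/3},$$
where $C$ depends only on $B$.

(i) The distance from the guaranteed utilities, $\sum_k|u_k-V_k|$.

(ii) Revenue above the threshold, $E\sum_j(R_j-\bar R_j)^+$.

(iii) Effort by the costlier side, $E\sum_j\big[I_j(\bar R_j-w_j)^++(L_j-I_j)(w_j-\bar R_j)^+\big]$.

(iv) Spending on MCS, $E\sum_k\Psi_k(m_k)$.

(v) In the Gordon–Schaefer case, the stock error $E\sum_j(R_j-R_j^*)^2$.

*Proof.* See Appendix A.3.

All $M_h^\ell$ vanish if each fishery meets one of two conditions: $\bar R_j\ge w_j$, or the lowest encroachment cost is shared by more than $\ell$ states. The limiting outcome then sorts Gordon–Schaefer fisheries into three classes.

| Class | Condition | Stock | Fished by |
|---|---|---|---|
| Safe | $\bar R_j\ge(A_j+w_j)/2$ | Legal optimum | Owner |
| Exposed | $w_j<\bar R_j<(A_j+w_j)/2$ | Encroacher's break-even level | Owner |
| Lost | $\bar R_j<w_j$ | Encroacher's break-even level | Foreign boats, at zero rent |

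### 3.4. Replicated seas

A *replicated sea* consists of $r$ copies of each state in a fixed base sea, together with its fisheries. Copies need not use the same strategy.

**Theorem 3. Rate of convergence and the need to randomize.**

In a replicated sea the following hold, with $C$ depending only on the base sea.

(a) In every equilibrium, each quantity in Theorem 2 is at most $CNr^{-1/2}$.

For (b) and (c), assume Gordon–Schaefer fisheries with $\bar R_j>w_j$ for all $j$.

(b) If no fishery is exposed, the legal optimum without MCS is an equilibrium for every $r$. If some fishery is exposed, then for all large $r$ there is no pure equilibrium.

(c) Let $j$ be exposed, and put $\theta_j=(\bar R_j-w_j)/(A_j-\bar R_j)$. In every equilibrium, with probability at least $1-\theta_j-Cr^{-1/4}$, some state issues a quota with $R_t(F_t)\le w_t+r^{-1/4}$.

*Proof.* See Appendix A.4.

The quota in (c) is large enough to bring its own fishery essentially to open access.

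## 4. Examples

### 4.1. Example 1: a cooperative sea becomes crowded

In Perry's second example, the legal optimum is an equilibrium among Japan, South Korea and China. In thousands of USD, the parameters give $A=(900,750,900)$ and $c=(210,200,190)$. China's boats set $\bar R=310$ everywhere, so all three fisheries are exposed.

Now replicate this sea. Table 1 gives the limiting averages over copies, which are the same in every equilibrium.

**Table 1. Limiting outcome as a share of the legal optimum**

| | Japan | South Korea | China |
|---|---|---|---|
| Biomass | 56% | 65% | 57% |
| Utility | 50% | 64% | 56% |

The share of illegal effort tends to zero. By Theorem 2, the first two columns are unchanged if only Japan and South Korea are copied. One China is enough to cause the entire loss.

### 4.2. Example 2: a single low-cost state

In Perry's first example $A=1200$, $b=0.6$ and $c=(250,200,120)$. Take one China and $r$ copies of each neighbor. China's encroachment cost is 128 in Japan, where its cheapest competitor has cost 212. In South Korea the two figures are 132 and 200.

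The supremum defining China's $M^\ell$ is attained at $z=68$, with $3340r$ boats, for every $\ell\le r$. By Theorem 1, China's utility divided by $r$ tends to 0.227 billion USD in every equilibrium.

If China is copied as well, the Japanese and South Korean fisheries are lost. China's average utility then tends to 0.035 billion USD, against a legal optimum of 0.486.

### 4.3. Example 3: identical states

Let $n$ identical states each own one Gordon–Schaefer fishery. Choose units so that $R(L)-c=1-L$, and write $d=\beta P$. The fisheries are exposed when $0<d<1/2$.

**Theorem 4. An equilibrium with random raids.**

Let $0<d<1/2$ and $\theta=d/(1-d)$. There is a constant $C=C(d)$ such that, for all large $n$, this game has a symmetric equilibrium without MCS in which:

1. Each state either *defends*, with quota $1-d-y$ where $C^{-1}\le y\sqrt n\le C$, or *raids*, with quota between $C^{-1}\sqrt n$ and $C\sqrt n$.
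2. The number of raiders converges in distribution to a Poisson variable with mean $\ln(1/\theta)$.
3. The probability of no illegal fishing tends to $\theta$, and expected total illegal effort lies between $C^{-1}\sqrt n$ and $C\sqrt n$.

*Proof.* See Appendix A.5.

Encroachment therefore needs no asymmetry between states. The theorem also shows that neither the rate in Theorem 3(a) nor the limiting probability in Theorem 3(c) can be improved in general.

## 5. Conclusion and Future Work

In a large congested sea without a concentrated cost advantage, a title is worth what its owner can earn while keeping the stock unattractive to the cheapest encroacher. Patrols and militias matter through that threshold. Little observed encroachment is therefore compatible with severe damage from the threat of it.

The results have three limits. First, they are asymptotic, and the proof of Theorem 1 needs very many states, so it gives no useful bound for three or six. Second, when one state has a substantial cost advantage, its neighbors' utilities are not determined here. Third, Theorem 4 constructs one family of equilibria and does not show that all equilibria have its form. Fish migration and transitional dynamics also remain to be studied.

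## Appendix A. Proofs of Theorems 1 through 4

In A.1–A.3, $C$ denotes a constant depending only on $B$. In any subgame equilibrium $R_j\le B$ and $L_j\le B^2$, so $\sum_ku_k\le B^3N$.

An *$s$-partition* divides the fisheries into bins such that, for every state $k$, $e_{jk}$ varies by at most $s$ within each bin. For $0<s\le1$, grouping by patrol level gives an $s$-partition with at most $2B^2/s$ bins.

### A.1. Three lemmas

The first lemma allows fleets with arbitrary costs. A change in MCS can then be treated as withdrawing some fleets and adding others.

**Lemma 1.** Let fleet sizes $F$ and $F'$ have subgame equilibria with efforts $L$ and $L'$. Put $S=\{j:L'_j>L_j\}$. Let $\Lambda$ be the effort applied in $S$, under $F$, by the fleets with $F'_t=0$. Then
$$\sum_{j\in S}(L'_j-L_j)\le\sum_t(F'_t-F_t)^+-\Lambda.$$

*Proof.* Let $T$ be the set of fleets that fish in $S$ under $F'$. If $t\in T$ fishes in $j\in S$, then
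$$\pi_t\ge R_j-c_{jt}>R'_j-c_{jt}=\pi'_t\ge0.$$
So fleet $t$ is fully active under $F$. Any fishery $i$ that it uses under $F$ has $R_i-c_{it}=\pi_t>\pi'_t\ge R'_i-c_{it}$, and hence lies in $S$. Thus $\sum_SL_j\ge\sum_TF_t+\Lambda$, while $\sum_SL'_j\le\sum_TF'_t$. ∎

In particular, total efforts are unique. Enlarging fleets weakly raises every $L_j$ and weakly lowers every rent.

Subgame equilibria are the maximizers of the concave potential $\sum_j\int_0^{L_j}R_j(x)\,dx-\sum_{j,t}c_{jt}f_{jt}$ under the quota constraints, as in Beckmann, McGuire, and Winsten (1956). They therefore exist, and utilities are continuous by the maximum theorem.

Raising a quota beyond $B^2N$, or MCS beyond $B$, brings no gain. A game with compact metric action sets and continuous utilities has a mixed equilibrium, and a symmetric one if the game is symmetric. Both facts follow from the fixed point theorem of Glicksberg (1952). Hence equilibria exist.

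**Lemma 2.** In any equilibrium, for every state $h$ and nonempty set $S$ of fisheries,
$$E\sum_{j\in S}(R_j-e_{jh})^+\le2\sqrt{B|S|\,u_h}.$$

*Proof.* Call the sum $Y_S$. Let $h$ deviate to a single fleet of size $X$ and no MCS. By Lemma 1, $\sum_j(R_j-R'_j)^+\le BX$. The new fleet's rent is at least $(R'_j-e_{jh})^+$ for every $j$, so it is at least $(Y_S-BX)/|S|$. Thus $u_h\ge X(EY_S-BX)/|S|$. Take $X=EY_S/(2B)$. ∎

The next lemma is the main tool. When an encroached owner adds boats, it displaces foreigners, and the resulting loss of revenue is shared with other states. It is therefore rare in equilibrium for a profitable fishery to be nearly certain of encroachment.

**Lemma 3.** Take an $s$-partition with $G$ bins, where $s\ge0$, and let $0<\eta\le1$. Let each $\phi_j\in\{0,1\}$ be a measurable function of the action of state $o(j)$. Put $\chi_j=\mathbf 1\{L_j\le F_j+\eta\}$. In any equilibrium,
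$$E\sum_j\phi_j(R_j-w_j)^+\le C\Big(E\sum_j\phi_j\chi_j+G\sigma N+\frac{sN}{\eta}\Big).$$

*Proof.* For each state, consider the unilateral deviation that adds $\eta\phi_j$ to each of its quotas. It adds at most $\Delta=\eta\sigma N$ boats. Fix a realized action profile, and let primes refer to one such deviation.

All these deviations will be compared with one auxiliary subgame, marked by hats. It consists of the original fleets and, for each bin, an extra fleet of size $\Delta$. The extra fleet is confined to its bin. It has the same cost throughout the bin, low enough (possibly negative) that it is fully active. By Lemma 1,
$$\hat R_j\le R_j,\qquad\sum_j(R_j-\hat R_j)\le BG\Delta.\tag{3}$$
Since $\hat\pi_t\ge\hat R_j-c_{jt}$ for all $j$, it follows that
$$\sum_tF_t(\pi_t-\hat\pi_t)\le\sum_jL_j(R_j-\hat R_j)\le B^3G\Delta.\tag{4}$$

Next, for every bin $g$,
$$\max_{j\in g}R'_j\ge\max_{j\in g}\hat R_j.\tag{5}$$
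Otherwise the whole extra fleet of $g$ would be in fisheries with $L'_j>\hat L_j$. Lemma 1, applied from the auxiliary subgame to the deviation, would then bound a positive sum by $\Delta-\Delta$.

An illegal boat chooses a fishery whose revenue is within $s$ of the highest in its bin. So (5) gives
$$I'_j>0\ \Longrightarrow\ R'_j\ge\hat R_j-s.\tag{6}$$

Now let $t$ be a fleet of the deviating state with $F_t\hat\pi_t>0$. There are three cases.

- If some of its boats fish illegally in the auxiliary subgame, (5) gives $\pi'_t\ge\hat\pi_t-s$.
- If all are at home there and $I'_t>0$, (6) gives the same bound.
- If all are at home there and $I'_t=0$, then $F_t\le\hat L_t\le B^2$ and $L_t\le L'_t\le F_t+\eta\phi_t$. Hence $\chi_t=1$ and $\pi'_t\ge\hat\pi_t-B\eta\phi_t$.

Fleets with $\hat\pi_t>0$ are fully active in the original subgame, so their total size is at most $B^2N$. Sum over all fleets, evaluating $\pi'_t$ under the deviation of its own state. With (4), this gives
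$$\sum_tF_t(\pi'_t-\pi_t)\ge-B^3G\Delta-sB^2N-B^3\eta\sum_t\phi_t\chi_t.\tag{7}$$

If $\chi_t=0$, then $L'_t\ge L_t>F_t+\eta$, so $I'_t>0$. Thus (6) implies, for every $t$,
$$\phi_t\pi'_t\ge\phi_t(R_t-w_t)^+-B\phi_t\chi_t-s-(R_t-\hat R_t).\tag{8}$$
No deviation is profitable, so $E\sum_t[F_t(\pi'_t-\pi_t)+\eta\phi_t\pi'_t]\le0$. Substitute (7) and (8), use (3), and divide by $\eta$. ∎

### A.2. Proof of Theorem 1

**Lower bound.** Fix $z>0$ with $Q_h^1(z)>0$. Let $h$ use one fleet of size $Q_h^1(z)$ and no MCS, and suppose its rent is below $z$. Each fishery counted in $Q_h^1(z)$ then has $R_j<e_{jh}+z$, which is below the cost of every boat not belonging to $h$. Also $L_j>D_j(e_{jh}+z)$ whenever the latter is positive. So $h$ supplies more than $Q_h^1(z)$ boats, a contradiction. Hence $u_h\ge zQ_h^1(z)$.

**Upper bound.** Fix $h$ and $\delta\in(0,1)$, and put $p_*=\delta^{2B/\delta}$. It suffices to show $u_h\le M_h^\ell+C\delta N$, with $\ell$ and $\sigma_0$ depending only on $\delta$ and $B$. Taking $\sigma_0<1/\ell$ ensures $n>\ell$.

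*Step 1: Few fisheries are attractive to many states.* Take a $(\delta/4)$-partition with $G_0\le8B^2/\delta$ bins. For each bin $g$, fix a representative fishery, and let $\mathcal K_g$ be the $\ell$ cheapest encroachers there other than $h$. Utilities are nonnegative, so some $k_g\in\mathcal K_g$ has $u_{k_g}\le B^3N/\ell$.

Call $j\in g$ *rich* if $R_j\ge e_{jk_g}+\delta/2$. By Lemma 2, the expected number of rich fisheries is at most $CG_0N/(\delta\sqrt\ell)$. Choose $\ell$ so that this is at most $\delta p_*N$.

Let $\mathcal K=\{h\}\cup\bigcup_g\mathcal K_g$. Require $\sigma_0\le\delta/(G_0\ell+1)$, so that these states own at most $\delta N$ fisheries. Comparing $j\in g$ with its representative gives $e_{jk_g}\le\tau^\ell_{jh}+\delta/2$, and also $e_{jk_g}\le e_{jk}+\delta/2$ for $k\notin\mathcal K$. Therefore
$$j\text{ is rich if }R_j\ge\tau_{jh}^\ell+\delta,\text{ or if }R_j\ge e_{jk}+\delta\text{ for some }k\notin\mathcal K.\tag{9}$$

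*Step 2: Choosing a level near the top of $h$'s rent distribution.* Let $\rho=\max_j(R_j-e_{jh})$, and let $X$ be $h$'s total illegal effort. Its illegal boats fish only where this maximum is attained, and they earn $\rho-m_h$. Its legal boats number at most $B^2\sigma N$. Hence
$$U_h\le C\delta N+X(\rho-m_h)^+.\tag{10}$$

Put $p_i=\Pr(\rho>i\delta)$. If $p_2\le\delta$, then (10) gives $u_h\le C\delta N$ and the proof is complete. Otherwise let $i\ge2$ be the first index with $p_{i+1}\le\delta^2p_i$. It exists because $\rho\le B$. Moreover $p_i\ge\delta^{2i-3}>0$, so $i\delta<B$ and $p_i\ge p_*$. With $z=i\delta$, $\mathcal E=\{\rho>z\}$ and $p=\Pr(\mathcal E)$,
$$p\ge p_*,\qquad\Pr(\rho>z+\delta)\le\delta^2p.\tag{11}$$

*Step 3: Few profitable owners leave room above that level.* Put $\eta=\delta/B$ and
$$\phi_j=\mathbf 1\{R_j(F_j)>e_{jh}+z+2\delta\}.$$
If $\phi_j\chi_j=1$, then $R_j\ge R_j(F_j)-\delta$, so $\rho>z+\delta$. Apply Lemma 3 with $s=\eta\delta^2p_*$, and require $\sigma_0$ small enough that $G\sigma_0\le\delta^2p_*$. By (11),
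$$E\sum_j\phi_j(R_j-w_j)^+\le C\delta^2pN.\tag{12}$$

*Step 4: Counting $h$'s illegal boats on $\mathcal E$.* On $\mathcal E$, each fishery in which $h$ fishes illegally has $R_j>e_{jh}+z$. Assign each such fishery to the first of the following cases that applies.

(a) *The fishery is rich or is owned by a state in $\mathcal K$.* By Step 1, expected effort in such fisheries, conditional on $\mathcal E$, is at most $C\delta N$.

(b) *$R_j<w_j+\delta$.* By (9), $e_{jh}+z-\delta<\min\{w_j,\tau^\ell_{jh}\}$. Also $L_j\le D_j(e_{jh}+z-\delta)$. Total effort in these fisheries is at most $Q_h^\ell(z-\delta)$.

(c) *$R_j\ge w_j+\delta$ and $\phi_j=1$.* By (12), expected effort in these fisheries, conditional on $\mathcal E$, is at most $C\delta N$.

(d) *$R_j\ge w_j+\delta$ and $\phi_j=0$.* Here $R_j(F_j)<R_j(L_j)+2\delta$, so $L_j\le F_j+2B\delta$. Fleet $j$ earns at least $\delta$ per boat and is fully active. Hence $I_j$ is at most $2B\delta$ plus the number of its boats away from home. By (9), those boats are in rich fisheries. Conditional on $\mathcal E$, expected illegal effort in case (d) is therefore at most $C\delta N$.

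Adding the cases gives
$$E[X\mid\mathcal E]\le Q_h^\ell(z-\delta)+C\delta N.\tag{13}$$

*Step 5: From boats to utility.* Let $a$ be $h$'s realized action and $\bar F$ its total quota. Define
$$\Gamma(a)=\min\{\bar F,B^2N\}\,(z+\delta-m_h)^+.$$
In equilibrium $E[U_h\mid a]=u_h$ almost surely. By (10), almost surely,
$$u_h\le C\delta N+\Gamma(a)+B^3N\Pr(\rho>z+\delta\mid a).\tag{14}$$

If $m_h>z$, then $\Gamma\le B^2\delta N$. If $m_h\le z$ and $\mathcal E$ occurs, all of $h$'s boats are active, so $\bar F\le X+B^2\sigma N$. Thus $\Gamma\le(z+\delta)X+C\delta N$ on $\mathcal E$.

Average (14) conditionally on $\mathcal E$. By (11), its last term contributes at most $B^3\delta^2N$. Using (13), $Q_h^\ell\le B^2N$ and $z-\delta>0$,
$$u_h\le(z+\delta)Q_h^\ell(z-\delta)+C\delta N\le M_h^\ell+C\delta N.\qquad∎$$

### A.3. Proof of Theorem 2

Put $y_j=(R_j-\bar R_j)^+$ and $Y=\sum_jy_j$.

*Step 1: In any equilibrium, each of (i)–(v) is at most $C\,EY$.* Compare $L_j$ with the weakly larger effort that gives revenue $R_j-y_j$. This shows
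$$L_j(R_j-w_j)^+\le v_j+B^2y_j.\tag{15}$$
Illegal boats in $j$ earn at most $y_j$, and are present only if $R_j\ge\bar R_j$. The total rent earned in $j$ is therefore at most
$$(L_j-I_j)(R_j-w_j)^++I_jy_j\le v_j+2B^2y_j-I_j(\bar R_j-w_j)^+.$$
Summing and taking expectations gives
$$\sum_k(u_k-V_k)+E\sum_k\Psi_k(m_k)+E\sum_jI_j(\bar R_j-w_j)^+\le2B^2EY.\tag{16}$$
Every term on the left is nonnegative. Legal boats are present only if $R_j\ge w_j$, so $(L_j-I_j)(w_j-\bar R_j)^+\le B^2y_j$. This covers (i)–(iv).

For (v), suppose first that $\bar R_j\le w_j$. No boat in $j$ has cost below $\bar R_j$, so $R_j\ge\bar R_j=R_j^*$. Hence $(R_j-R_j^*)^2=y_j^2\le By_j$.

Suppose instead that $\bar R_j>w_j$. Then $R_j\ge w_j$, and $R_j^*$ maximizes the quadratic $(A_j-R)(R-w_j)/b_j$ over $R\le\bar R_j$. So $(R_j-y_j-R_j^*)^2/B$ may be subtracted from the right side of (15). Its expected sum over these fisheries may then be added to the left side of (16). Finally,
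$$(R_j-R_j^*)^2\le2(R_j-y_j-R_j^*)^2+2By_j.$$

*Step 2: Bounding $EY$.* Let $\mu=\varepsilon+\max_hM_h^\ell/N$. Since $Y\le BN$, assume $\mu\le1$. Theorem 1 gives $u_h\le\mu N$ for all $h$.

Take an $s$-partition with $s=\mu^{1/3}$ and $G\le2B^2/s$ bins. For each bin $g$, let $h_g$ be the cheapest encroacher at a representative fishery. Then $e_{jh_g}\le\bar R_j+2s$ throughout $g$. Applying Lemma 2 to each bin and using the Cauchy–Schwarz inequality,
$$EY\le2sN+2\sqrt{BGN\cdot\mu N}\le C\mu^{1/3}N.\qquad∎$$

### A.4. Proof of Theorem 3

Constants now depend on the base sea.

**Part (a).** Let $S$ be the $r$ copies of a base fishery. Some copy $h$ of its cheapest encroacher has $u_h\le B^3N/r\le C$. Lemma 2, summed over base fisheries, gives $EY\le C\sqrt r$. Step 1 of A.3 completes the proof.

**Part (b).** Suppose no fishery is exposed. Then $v_j$ is the legally optimal rent, and no boat in $j$ is cheaper than the owner's. So total utility never exceeds $\sum_kV_k$. If all states but one use the quotas $L_j^*$ without MCS, each of them receives at least its $V_k$. The remaining state therefore cannot exceed its own.

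Now suppose some fishery is exposed, and that pure equilibria exist for arbitrarily large $r$. Put $\gamma=\min_j(\bar R_j-w_j)>0$.

*Illegal effort is bounded.* Apply Lemma 3 with $s=0$, one bin for each base fishery, and the constants $\phi_j=\mathbf 1\{L_j>F_j\}$. Choose $\eta$ below every positive $L_j-F_j$, so that $\phi_j\chi_j=0$. If $\phi_j=1$ then $R_j-w_j\ge\gamma$. Since $\sigma N$ is constant, the lemma gives $\sum_j\phi_j\le C$.

If fleet $t$ fishes illegally in $j$, then $\pi_t\le R_j-\bar R_j\le\pi_j-\gamma$. Hence
$$\gamma\sum_jI_j\le\sum_{j,t}f_{jt}(\pi_j-\pi_t)=\sum_j\pi_j(L_j-F_j)\le C.\tag{17}$$

*Every rent is bounded away from zero.* If $F_t\le L_t^*$, then (1) gives $\pi_t\ge R_t^*-w_t>0$. If $F_t>L_t^*$, cutting this quota to $L_t^*$ secures $v_t$ and lowers no other fleet's rent. Hence $F_t\pi_t\ge v_t>0$. The fleet is then fully active, so $F_t\le C$ by (17). In both cases $\pi_t\ge\pi_*$, for some $\pi_*>0$ independent of $r$.

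*A profitable deviation exists.* By part (a) and (17), there are copies $j$ of the exposed fishery for which $R_j\to\bar R_j$ and the illegal effort entering or leaving $j$ tends to zero. For these copies $F_j\to L_j^*$ and $F_j\pi_j\to v_j$.

Fix $y>0$ with $y<\pi_*$ and $\bar R_j+y<(A_j+w_j)/2$. Let the owner cut the quota to $D_j(\bar R_j+y)$. All rents remain above $y$, so an illegal boat enters $j$ only at revenue above $\bar R_j+y$. Revenue in $j$ is therefore at least $\bar R_j+y$. The fleet's total rent now exceeds $v_j$ by a fixed amount, and no other fleet loses. This contradicts equilibrium for large $r$.

**Part (c).** It suffices to consider large $r$. Put $y=r^{-1/4}$. By part (a), some copy $k$ of the owner of $j$ has $u_k\le V_k+Cy^2$. Let $\alpha$ be the probability that every quota of every other state satisfies $R_t(F_t)>w_t+y$.

Let $k$ deviate to no MCS, the quota $D_j(\bar R_j+y)$ in its copy of $j$, and $L_t^*$ in its other fisheries. By (1), $R_j\ge\bar R_j$ always. On the event defining $\alpha$, (1) shows that every rent exceeds $y$, so $R_j\ge\bar R_j+y$ as in part (b). Thus
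$$Cy^2\ge\frac{(A_j-\bar R_j-y)(\bar R_j-w_j+\alpha y)}{b_j}-v_j=\frac{y}{b_j}\Big[\alpha(A_j-\bar R_j-y)-(\bar R_j-w_j)\Big].$$
Hence $\alpha\le\theta_j+Cy$. ∎

### A.5. Proof of Theorem 4

Revenues are measured net of $c$, and $n$ is large throughout.

*Step 1: MCS can be omitted.* This is a pointwise form of Perry's Theorem 3. Fix the other states' actions and a quota $F>0$. Suppose the fleet's rent were strictly higher with MCS than without. With MCS it would be fully active, and would use only fisheries whose revenue is strictly higher than without MCS. Lemma 1, applied to the removal of MCS, would then bound a positive sum by $F-F$. So MCS never helps.

*Step 2: A restricted game.* Put $v=d(1-d)$, $K=5/\sqrt\theta$ and $\bar y=K/\sqrt n$. Restrict quotas to $[1-d-\bar y,\,n]$, and take a symmetric equilibrium of this restricted game. The quota $1-d$ guarantees $v$.

If the highest revenue is positive, a fishery attaining it retains its whole fleet. So all revenues are at most $d+\bar y$, and illegal boats earn at most $\bar y$. A quota $F$ thus earns at most $F\max\{1-F,\bar y\}$. Since $F(1-F)<v$ for $F>1-d$, each quota in the support is one of two kinds:

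- a *defense*, $F=1-d-y$ with $0\le y\le\bar y$;
- a *raid*, with $F\ge v/\bar y$.

Let $p$ be the probability that a given state raids, and put $\alpha=(1-p)^{n-1}$.

Without a raider there is no illegal fishing, because $\bar y<d$. With at least one raider, let $z$ be the smallest nonnegative number satisfying
$$\sum_{\text{defenders}}(y_i-z)^+\le\sum_{\text{raiders}}(F_i-1+z).\tag{18}$$
Equality holds if $z>0$. The subgame equilibrium is then as follows. Each raider keeps $1-z$ boats at home and earns $z$ per boat. Defender $i$ receives $(y_i-z)^+$ foreign boats and earns $d+\min\{y_i,z\}$ per boat. The equilibrium conditions hold because $z\le\bar y<d$. This description remains valid if one defender uses any $y\in[0,1-d]$.

*Step 3: A defender's utility is nearly concave.* Fix a state that defends with $y\in[0,1-d]$. Let $\mathcal R$ be the event that another state raids. On $\mathcal R$, write $z(y)$ for the solution of (18). It is continuous, nondecreasing and piecewise linear.

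Where $z(y)>0$, the number $J$ of other defenders with $y_i>z$ satisfies $1+J\bar y\ge v/\bar y-1$. The slope of $z(y)$ is therefore at most
$$1/J\le\kappa:=2\bar y^2/v=O(1/n).$$
Define
$$\psi(y)=(1-d-y)\big(d+\alpha y+E[\min\{y,z(y)\};\mathcal R]\big).$$
This is the state's utility for $y\le\bar y$. For larger $y$ it is an upper bound, since no revenue then exceeds $d+y$.

Let $\psi_0$ be the same expression with $z(0)$ in place of $z(y)$. Then
$$\psi_0(y)\le\psi(y)\le\psi_0(y)+\kappa y.\tag{19}$$
Moreover $\psi_0(y)+\alpha y^2$ is concave, because a nonnegative decreasing affine function times a nondecreasing concave function is concave.

*Step 4: $\alpha\ge\theta-\kappa$.* This is immediate if $p=0$. Otherwise raids earn at least $v$. So $p<1$, and the largest defense $\hat y$ in the support is positive. On $\mathcal R$, (18) gives $z(\hat y)<\hat y$.

In each outcome in $\mathcal R$, the left derivative of $\min\{y,z(y)\}$ at $\hat y$ is thus at most $\kappa$. By bounded convergence, the left derivative of $\psi$ at $\hat y$ is at most $(1-d)(\alpha+\kappa)-d$. It is nonnegative because $\hat y$ is optimal, which proves the claim.

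*Step 5: The restriction does not bind.* Let $y^*$ maximize $\psi_0$ on $[0,\bar y]$. By (19) and strong concavity, every defense $y$ in the support satisfies $\alpha(y-y^*)^2\le\kappa\bar y$. Hence
$$|y-y^*|=O(n^{-3/4}).\tag{20}$$

Suppose $y^*>\bar y/2$. Then every defense in the support has $y\ge2\bar y/5$. By (18), a raid of size $n\bar y/5$ earns at least $\bar y/5$ per boat when no one else raids. Its utility is at least $\alpha K^2/25=\alpha/\theta\ge1-o(1)$. A defense earns at most $1/4$, which is a contradiction.

So $y^*\le\bar y/2$, and by concavity $y^*$ maximizes $\psi_0$ on all of $[0,1-d]$. For $y>\bar y$,
$$\psi(y)\le\psi_0(y^*)-\alpha y^2/4+\kappa y<\psi_0(y^*)\le\psi(y^*).$$
Quotas above $n$ earn nothing. The restricted equilibrium is therefore an equilibrium of the full game.

*Step 6: The limit.* The right derivative of $\psi_0$ at $y^*$ is nonpositive, which gives $(1-d-y^*)\alpha\le d+y^*$. With Step 4, $\alpha\to\theta$, and so $np\to\ln(1/\theta)$. The number of raiders is binomial, which proves the Poisson limit.

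A raid must earn positive rent with positive probability. By (18), its size satisfies
$$v/\bar y-1\le F-1\le n\hat y\le K\sqrt n.$$
So raids have size of order $\sqrt n$, and $\hat y\ge C^{-1}/\sqrt n$. By (20), every defense in the support has $y$ of order $1/\sqrt n$.

When there is a raider, total illegal effort is the left side of (18), which is at most $K\sqrt n$. It is at least $v/\bar y-1$ if $z>0$, and it equals $\sum y_i$ if $z=0$. It is therefore at least $C^{-1}\sqrt n$ whenever the number of raiders is between $1$ and $n/2$. That event has probability tending to $1-\theta$, while the probability of no raider tends to $\theta$. ∎
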